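\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\def\R{{\mathbb R}}
\def\W{{\mathcal W}}
\def\J{{\mathcal J}}
\def\pf{\emph{Proof. }}
\def\qed{\hfill$\blacksquare$}
\def\e{\varepsilon}
\def\f{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\claim}[2]{\medskip\textbf{Claim #1.} {\slshape #2}\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Characterizing the Optimal Error Sequences\\
in the Method of Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Deutsch, and Hundal proved that alternating projections onto two closed subspaces converge arbitrarily slowly when the sum of the subspaces is not closed. We consider instead the error $E_n(x)$ of the best affine combination of all products of at most $n$ projections applied to $x$. It bounds from below the errors of the method and of its relaxed, adaptive, and Krylov-type accelerations. For every pair with nonclosed sum, we show that $(E_n(x))_{n\ge0}$ can be made \emph{equal} to any null sequence that decreases strictly as long as it is positive, and that no other sequences occur. For any finite number of subspaces whose orthogonal complements have a nonclosed sum, we show that $E_n(x)$ can tend to zero arbitrarily slowly. The Hilbert space may be real or complex.
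\end{abstract}

\section{Introduction}\label{S:intro}

Background on projections and angles in Hilbert space can be found in \cite[Chapter 9]{deu}.

Let $M_1,\dots,M_N$ be closed subspaces of a real or complex Hilbert space $H$, and let $M$ be their intersection. We write $P_i$ and $P_M$ for the orthogonal projections onto $M_i$ and $M$, and $Q_i:=I-P_i$. The \emph{method of alternating projections} rests on the following result.

\begin{thm}\label{vN}{\rm\textbf{(von Neumann \cite{vN} for $N=2$; Halperin \cite{hal})}}
For every $x\in H$, $\|(P_N\cdots P_1)^nx-P_Mx\|\to0$.
\end{thm}

For $N=2$ the speed is governed by the cosine $c(M_1,M_2)$ of the Friedrichs angle, which equals $\|P_2P_1-P_M\|$. The estimate in the next theorem is due to Aronszajn \cite{aro}. The dichotomy was stated by Bauschke, Borwein, and Lewis \cite{bbl} and was given a correct proof in \cite{bdh}.

\begin{thm}\label{BDH}{\rm\textbf{(Bauschke, Deutsch, and Hundal \cite{bdh})}} Let $N=2$.
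\begin{enumerate}
\item[{\rm(1)}] If $M_1+M_2$ is closed, then $c(M_1,M_2)<1$ and
\[
\|(P_2P_1)^nx-P_Mx\|\le c(M_1,M_2)^{2n-1}\|x\|\qquad(x\in H,\ n\ge1).
\]
\item[{\rm(2)}] If $M_1+M_2$ is not closed and $1>\lambda_1\ge\lambda_2\ge\cdots$ is a positive null sequence, then some $x\in H$ satisfies $\|(P_2P_1)^nx-P_Mx\|\ge\lambda_n$ for all $n\ge1$.
\end{enumerate}
\end{thm}

Deutsch and Hundal \cite{dh} and, independently, Badea, Grivaux, and M\"uller \cite{bgm} extended this to $N$ subspaces. There the slow alternative occurs exactly when $M_1^\perp+\cdots+M_N^\perp$ is not closed. In \cite{bgm} the slow point has norm less than $\sup_n\lambda_n+\e$, and the powers of any fixed convex combination of products of the $P_i$ are treated. Badea and Seifert \cite{bs1,bs2} refined these results and carried them over to other linear iterations. Borodin and Kopeck\'a \cite{bk} obtained the dichotomy for remotest projections and weak greedy algorithms.

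These results suggest two questions. Can the slow alternative be avoided by accelerating the method, for example by the line search studied in \cite{gk,bdhp} or by conjugate gradients? And can the lower bound be replaced by a description of the error sequences that actually occur? The following quantity allows us to treat both.

\begin{defn}
For $n\ge0$, let $\W_n$ be the set of products of at most $n$ factors from $\{P_1,\dots,P_N\}$, including the empty product $I$. The \textbf{$n$th optimal error} of $x\in H$ is
\[
E_n(x):=\min\Big\{\Big\|\sum_{W\in\W_n}c_WWx-P_Mx\Big\| \;\Big|\; \sum_{W\in\W_n}c_W=1\Big\}.
\]
A sequence $(\lambda_n)_{n\ge0}$ is \textbf{admissible} if it is nonincreasing, tends to $0$, and satisfies $\lambda_{n+1}<\lambda_n$ whenever $\lambda_n>0$.
\end{defn}

Consider any method in which $x_0=x$ and $x_{k+1}$ is an affine combination of the vectors $x_j$ and $P_ix_j$ with $j\le k$. The coefficients may be unbounded and may depend in any way on $x$ and on the subspaces. Then $\|x_n-P_Mx\|\ge E_n(x)$. Projections in any order, relaxed and simultaneous projections, Douglas--Rachford shadows, line search, conjugate gradients, and Anderson acceleration are all built from such steps. The optimal combination is the element of least norm in the affine hull of $\{Wx\mid W\in\W_n\}$, so it can be computed without knowing $P_Mx$.

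Our main result determines all sequences of optimal errors in the slow case.

\begin{thm}\label{main}{\rm(exact dichotomy)} For $N=2$, one and only one of the following holds.
\begin{enumerate}
\item[{\rm(1)}] $M_1+M_2$ is closed. In this case $c(M_1,M_2)<1$ and $E_{2n}(x)\le c(M_1,M_2)^{2n-1}\|x\|$ for all $x\in H$ and $n\ge1$.
\item[{\rm(2)}] $M_1+M_2$ is not closed. In this case a sequence $(\lambda_n)_{n\ge0}$ is admissible if and only if there is a point $x_\lambda\in H$ with
\[
E_n(x_\lambda)=\lambda_n\quad\mbox{for all } n\ge0.
\]
The point can be taken in $M^\perp$, and then $\|x_\lambda\|=\lambda_0$.
\end{enumerate}
\end{thm}

Since $\|(P_2P_1)^nx-P_Mx\|\ge E_{2n}(x)$, this contains Theorem \ref{BDH}(2), with a single unit vector that is slow for all of the above methods. No such equality is possible for the plain iterates. Indeed, for $x\in M^\perp$ their squared errors $\la(P_1P_2P_1)^{2n-1}x,x\ra$ always form a log-convex sequence.

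For more than two subspaces we prove the corresponding inequality. We do not know whether equality can always be achieved there.

\begin{thm}\label{several}
Suppose that $M_1^\perp+\cdots+M_N^\perp$ is not closed. Let $(\lambda_n)_{n\ge0}$ be a nonnegative null sequence and let $r>\sup_n\lambda_n$. Then every open ball of radius $r$ in $H$ contains a point $x$ with $E_n(x)\ge\lambda_n$ for all $n\ge0$.
\end{thm}

The usual reason for slow convergence is that a unit vector close to all the subspaces hardly moves during many steps. This fails when arbitrary coefficients are allowed: for two distinct lines in a plane, $E_2(x)=0$ for every $x$, however small the angle.

The closest precedents for the equality in Theorem \ref{main} are Bernstein's lethargy theorem \cite{ber} and the theorem of Greenbaum, Pt\'ak, and Strako\v s \cite{gps} on convergence curves of GMRES. In the former, the approximating subspaces do not depend on the point being approximated. In the latter, the operator is constructed to fit the curve. Here the operators are given, only $x$ may be chosen, and the approximating sets move with $x$. For polynomial acceleration at a positive angle see \cite{zc}, and for lower bounds on adaptive extrapolation with a fixed number of steps see \cite{jsy}.

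\medskip
\noindent\textbf{Remark} Part (1) of Theorem \ref{main} follows from Theorem \ref{BDH}(1), because $(P_2P_1)^n\in\W_{2n}$. Section \ref{S:tool} contains the perturbation lemma on which both theorems depend. Part (2) is proved in Section \ref{S:main}, and Theorem \ref{several} in Section \ref{S:several}.

\section{Asymptotically fixed sequences}\label{S:tool}

In this section $N$ is arbitrary. Let
\[
\J_n:=\operatorname{span}\{I-W\mid W\in\W_n\},\qquad \J_nx:=\{Bx\mid B\in\J_n\}.
\]
The space $\J_n$ is finite-dimensional. It consists of the operators $p(P_1,\dots,P_N)$, where $p$ is a noncommutative polynomial of degree at most $n$ with $p(1,\dots,1)=0$. These operators vanish on $M$, so $E_n(x)=E_n(x-P_Mx)$.

Each $P_i$ leaves $M^\perp$ invariant and acts there as the projection onto $M_i\cap M^\perp$. Replacing $H$ by $M^\perp$ and $M_i$ by $M_i\cap M^\perp$ does not change the complements $M_i^\perp$. For $N=2$ it does not affect whether $M_1+M_2$ is closed. \emph{We therefore assume from now on that $M=\{0\}$.} Then
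\begin{equation}\label{En}
E_n(x)=\inf_{B\in\J_n}\|x-Bx\|=d(x,\J_nx),\qquad E_0(x)=\|x\|.
\end{equation}
As an infimum of continuous functions, $E_n$ is upper semicontinuous.

\begin{lem}\label{nec}
For every $x\in H$, the sequence $(E_n(x))$ is admissible.
\end{lem}

\pf The sequence is nonincreasing, and it tends to $0$ by Theorem \ref{vN}. Choose $y\in x+\J_nx$ with $\|y\|=E_n(x)$. Then $P_iy\in x+\J_{n+1}x$ for each $i$. If $E_{n+1}(x)=E_n(x)$, it follows that $\|P_iy\|\ge\|y\|$ for each $i$. Hence $y\in M$, and so $E_n(x)=0$. \qed

\begin{defn}
A sequence $(h_k)$ in $H$ is \textbf{asymptotically fixed} if it is bounded and $\|Q_ih_k\|\to0$ for each $i$. A point $x$ is \textbf{$n$-regular} if $\dim\J_nx=\max_{y\in H}\dim\J_ny$.
\end{defn}

If no nonzero $B\in\J_n$ annihilates $x$, then $x$ is $m$-regular for every $m\le n$.

\begin{lem}\label{pert}
Let $(h_k)$ be asymptotically fixed, $x\in H$, $x_k:=x+h_k$, and $n\ge0$.
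\begin{enumerate}
\item[{\rm(1)}] $h_k\to0$ weakly, and
\[
\sup\{\|Bh_k\|+|\la Bx_k,h_k\ra| \mid B\in\J_n,\ \|B\|\le1\}\to0.
\]
\item[{\rm(2)}] If $x$ is $n$-regular, then so is $x_k$ for large $k$, and
\[
E_n(x_k)^2-\|h_k\|^2\to E_n(x)^2.
\]
\end{enumerate}
\end{lem}

\pf (1) Every weak cluster point of $(h_k)$ lies in $M=\{0\}$, so $h_k\to0$ weakly. The identity $I-WP_i=(I-W)+WQ_i$ and induction show that $Bh_k\to0$ for each $B\in\J_n$. Hence also $\la Bx_k,h_k\ra=\la Bx,h_k\ra+\la Bh_k,h_k\ra\to0$. The convergence is uniform on the unit ball of $\J_n$ because $\dim\J_n<\infty$.

(2) Choose $B_1,\dots,B_p\in\J_n$ so that $B_1x,\dots,B_px$ is a basis of $\J_nx$. Since $B_jx_k\to B_jx$, the vectors $B_1x_k,\dots,B_px_k$ are independent for large $k$. By the maximality of $p$, they then form a basis of $\J_nx_k$. The Gram--Schmidt process shows that the orthogonal projections $\Pi_k$ onto $\J_nx_k$ converge in operator norm to the projection $\Pi$ onto $\J_nx$. Also $\Pi h_k\to0$, since $\Pi$ has finite rank. Thus
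\[
E_n(x_k)=\|(I-\Pi_k)x_k\|=\|(I-\Pi)x+h_k\|+o(1).
\]
Square this and use $\la(I-\Pi)x,h_k\ra\to0$. \qed

\begin{cor}\label{dense}
The $n$-regular points form a dense open subset of $H$, on which $E_n$ is continuous.
\end{cor}

\pf Openness and continuity follow from Lemma \ref{pert}(2) with $\|h_k\|\to0$. Let $x$ and $B_1,\dots,B_p$ be as in its proof, and let $y\in H$. The Gram determinant of the vectors $B_j(y+t(x-y))$ is a polynomial in $t\in\R$ which is nonzero at $t=1$. Hence $y+t(x-y)$ is $n$-regular for all small $t\ne0$. \qed

\section{Proof of Theorem \ref{main}}\label{S:main}

By Lemma \ref{nec}, it remains to construct $x_\lambda$. We introduce a family of points in which the $j$th parameter controls the decrement
\[
\Delta_j(x):=E_j(x)^2-E_{j+1}(x)^2\ge0.
\]
If this parameter is small then so is $\Delta_j$, and if it is large then so is the norm of the point. Brouwer's theorem then lets us prescribe finitely many errors, and a limit argument prescribes all of them. The proof is divided into twelve claims.

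Suppose that $M_1+M_2$ is not closed and that $(\lambda_n)$ is admissible. If $\lambda_0=0$, take $x_\lambda=0$. Otherwise put
\[
R:=2\lambda_0,\qquad d_j:=\lambda_j^2-\lambda_{j+1}^2,
\]
so that $d_j>0$ whenever $\lambda_j>0$.

Following Davis \cite{dav} and Avron, Seiler, and Simon \cite{ass}, we use the self-adjoint operators
\[
A:=P_1-P_2,\qquad S:=P_1+P_2-I.
\]
Direct multiplication gives
\begin{equation}\label{AS}
A^2+S^2=I,\qquad SA=-AS,\qquad P_2S=P_2(I+A).
\end{equation}
In particular $\|A\|\le1$ and $\|S\|\le1$. Functions will be written in the variable $s$, and $f^-(s):=f(-s)$. For continuous $f$ we have $Sf(A)=f^-(A)S$. Hence $f(A)$ commutes with $P_1$ and $P_2$ when $f$ is even.

\claim{1}{For $n\ge1$, the space $\J_n$ consists of the operators $u(A)+w(A)S$, where $u$ and $w$ are polynomials with $\deg u\le n$, $\deg w\le n-1$, and $u(0)+w(0)=0$.}

Indeed, the polynomials of degree at most $n$ in $P_1,P_2$ are the same as those in $A,S$. The substitution $P_1=P_2=1$ corresponds to $A=0$, $S=1$. The rules $SA=-AS$ and $S^2=I-A^2$ bring every polynomial to the form $u(A)+w(A)S$. They do not raise its degree or change its value at $(0,1)$.

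\claim{2}{There are numbers $\theta=\theta_1>\theta_2>\cdots>0$ and a unit vector $b\in M_1^\perp$ with the following properties, where $\mu$ is the spectral measure of $A$ at $b$ and $K_j:=\{s\mid\theta_j/2\le|s|\le\theta_j\}$.
\begin{enumerate}
\item[{\rm(1)}] $\theta\le1/4$, $\;[400\,\theta(1+R)]^2<d_0$, and $\theta_{j+1}\le\theta_j^2$ for all $j$.
\item[{\rm(2)}] $\mu$ is carried by $\bigcup_jK_j$, $\;\mu(K_j)=2^{-j}$, and $\int s^{-2}\,d\mu=\infty$.
\item[{\rm(3)}] The support of $\mu$ is symmetric about $0$.
\end{enumerate}}

Let $\Sigma$ be the spectrum of the restriction of $|A|$ to $M_1^\perp$. On $M_1^\perp$ we have $A^2=T^*T$, where $T:=P_2Q_1$. If $\Sigma$ missed an interval $(0,\e)$, then $T$ would have closed range, and so would $T^*=Q_1P_2$. But then $M_1+M_2=Q_1^{-1}(Q_1(M_2))$ would be closed. Thus the positive points of $\Sigma$ accumulate at $0$.

We can therefore choose the $\theta_j$ so that (1) holds and each interval $(\theta_j/2,\theta_j)$ meets $\Sigma$. The sets $K_j$ are disjoint. Pick a unit vector $b_j\in M_1^\perp$ in the spectral subspace of $A$ for $K_j$, and set $b:=\sum_{j\ge1}2^{-j/2}b_j$. Then (2) holds, since $\theta_j\le4^{-j}$. Because $P_1b=0$,
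\begin{equation}\label{b}
P_2b=-Ab,\qquad Q_2b=(I+A)b=-Sb,\qquad Q_1Ab=-A^2b.
\end{equation}
For continuous $f$ this gives $f(A)(I+A)b=-Sf^-(A)b$. So if $f^-=0$ a.e.$(\mu)$, then $f=0$ a.e.$(\mu)$. This yields (3), and Claim 2 is established.

\medskip
The map $f\mapsto f(A)b$ is an isometry of $L_2(\mu)$ into $H$. For each $j\ge1$, fix a positive point $s_j\in K_j\cap\operatorname{supp}\mu$. The points $\pm s_1,\pm s_2,\dots$ are distinct and lie in $\operatorname{supp}\mu$.

\begin{defn}
A \textbf{parameter vector} is a finite sequence $\xi=(\xi_0,\dots,\xi_n)$ of positive numbers, $n\ge0$. Given $\xi$, put $\f_{n+1}:=0$ and
\begin{equation}\label{rec}
\f_j(s):=\xi_j\,\frac{s+s_j\f_{j+1}(s)}{s_j+s\f_{j+1}(s)}\qquad(j=n,\dots,1).
\end{equation}
Finally, set $\f_\xi:=\f_1$ and
\[
x_\xi:=\xi_0b-\f_\xi(A)b.
\]
\end{defn}

Recursion (\ref{rec}) is the classical Schur--Nevanlinna recursion, in the form used by Richards \cite{ric} for positive real functions. We derive the properties that we need. By induction, each $\f_j$ is odd and satisfies $s\f_j(s)\ge0$. Thus the denominator in (\ref{rec}) is at least $s_j$, and $\f_j$ is smooth on $\R$. For fixed $n$, the point $x_\xi$ depends continuously on $\xi$.

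\claim{3}{Let $\xi=(\xi_0,\dots,\xi_n)$ be a parameter vector.
\begin{enumerate}
\item[{\rm(1)}] For $1\le j\le n$ and $s>0$, the number $\f_j(s)/\xi_j$ lies between $s/s_j$ and $s_j/s$.
\item[{\rm(2)}] $|s\f_\xi'(s)|\le\f_\xi(s)$ for $s>0$. Hence $s\f_\xi(s)$ is nondecreasing and $\f_\xi(s)/s$ is nonincreasing for $s>0$. If $n\ge1$, then $0\le s\f_\xi(s)\le\xi_1/s_1$ on $[-1,1]$.
\item[{\rm(3)}] For $1\le j\le n$, the values $\f_\xi(\pm s_j)$ are continuous functions of $\xi_1,\dots,\xi_j$ alone. These functions do not depend on $n$.
\end{enumerate}}

Write $\f_j(s)=\xi_j\Phi(s/s_j,\f_{j+1}(s))$, where $\Phi(\sigma,\tau):=(\sigma+\tau)/(1+\sigma\tau)$. For $\sigma>0$ and $\tau\ge0$, the value $\Phi(\sigma,\tau)$ lies between $\sigma$ and $1/\sigma$, which is (1). In particular $\f_j(\pm s_j)=\pm\xi_j$, and (3) follows from (\ref{rec}). Next,
\[
|\sigma\Phi_\sigma|+|\tau\Phi_\tau|
=\frac{\sigma|1-\tau^2|+\tau|1-\sigma^2|}{(1+\sigma\tau)^2}
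\le\frac{\sigma(1+\tau^2)+\tau(1+\sigma^2)}{(1+\sigma\tau)^2}=\Phi .
\]
Downward induction and the chain rule give $|s\f_j'(s)|\le\f_j(s)$ for $s>0$. The two monotonicity statements follow. They imply $s\f_\xi(s)\le\f_\xi(1)\le\f_\xi(s_1)/s_1=\xi_1/s_1$ for $|s|\le1$, which finishes (2).

\claim{4}{Let $\xi=(\xi_0,\dots,\xi_n)$ be a parameter vector.
\begin{enumerate}
\item[{\rm(1)}] $\xi_0-\f_\xi=v/G$, where $G$ is an even polynomial which is positive on $\R$, and $v$ is a polynomial of degree $n$ with $v(0)>0$. The polynomials $(1-s)v$ and $(1+s)v^-$ are coprime.
\item[{\rm(2)}] For polynomials $u$ and $w$, we have $(u(A)+w(A)S)x_\xi=0$ if and only if $uv=(1+s)wv^-$. This holds if and only if
\[
u=\rho\,(1+s)v^-\quad\mbox{and}\quad w=\rho\,v\quad\mbox{for some polynomial }\rho.
\]
\item[{\rm(3)}] $E_{n+1}(x_\xi)=0$, and no nonzero $B\in\J_{n+1}$ annihilates $x_\xi$. In particular, $x_\xi$ is $m$-regular for $m\le n+1$.
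\end{enumerate}}

We have $\f_j=F_j/G_j$, where $F_{n+1}:=0$, $G_{n+1}:=1$, and
\[
F_j:=\xi_j(sG_{j+1}+s_jF_{j+1}),\qquad G_j:=s_jG_{j+1}+sF_{j+1}.
\]
By induction, $F_j$ is odd, $G_j$ is even, both have nonnegative coefficients, $G_j(0)>0$, and the larger of their degrees is $n+1-j$. A common complex zero of $F_j$ and $G_j$ cannot be real, so it satisfies $s^2\ne s_j^2$. It is therefore a common zero of $F_{j+1}$ and $G_{j+1}$. Since $G_{n+1}=1$, there are no common zeros.

Put $G:=G_1$ and $v:=\xi_0G_1-F_1$. Then $\deg v=n$, $v(0)>0$, and $v(-1)>0$. Moreover $v$ and $v^-=\xi_0G_1+F_1$ have no common zero. This gives (1).

By (\ref{b}), for a scalar $\e$ and an odd continuous function $\f$,
\begin{equation}\label{action}
(u(A)+w(A)S)(\e b-\f(A)b)=\big[u(\e-\f)-(1+s)w(\e+\f)\big](A)\,b.
\end{equation}
For $x_\xi$ the function in brackets is $(uv-(1+s)wv^-)/G$. Since $\operatorname{supp}\mu$ is infinite, the first equivalence in (2) follows. The second follows from coprimality.

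For the pairs in (2) we have $u(0)+w(0)=2\rho(0)v(0)$. Taking $\rho=1/(2v(0))$ gives, by Claim 1, an operator in $I+\J_{n+1}$ that annihilates $x_\xi$. Hence $E_{n+1}(x_\xi)=0$. On the other hand, if $\deg w\le n$ then $\rho$ is constant, and $u(0)+w(0)=0$ forces $\rho=0$. Thus (3) holds as well.

\claim{5}{For every parameter vector $\xi$, the vector $z:=-\f_\xi(A)b$ lies in $M_2$ and satisfies $Q_1z=A\f_\xi(A)b$. Consequently
\[
Q_1x_\xi=\xi_0b+A\f_\xi(A)b,\qquad Q_2x_\xi=\xi_0Q_2b,\qquad \|x_\xi\|^2\ge\xi_0^2+\int\f_\xi^2\,d\mu .
\]}

Write $\f_\xi(s)=sf(s)$ with $f$ even and continuous. By (\ref{b}), $z=P_2f(A)b\in M_2$ and $Q_1z=f(A)A^2b$. The norm estimate follows from $\la z,b\ra=\la Q_1z,b\ra=\int s\f_\xi\,d\mu\ge0$.

\claim{6}{Let $\xi^k$ be parameter vectors, each with at least two entries, such that $(x_{\xi^k})$ and $(\xi_1^k)$ are bounded. Suppose that $\xi_0^k\to\e$ and that $\f_{\xi^k}\to\f$ pointwise on $[-1,1]\setminus\{0\}$. Then $\f\in L_2(\mu)$, formula {\rm(\ref{action})} holds for $\e$ and $\f$, and, with $x:=\e b-\f(A)b$, the sequence $(x_{\xi^k}-x)$ is asymptotically fixed.}

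By Claim 5, the functions $\f_{\xi^k}$ are bounded in $L_2(\mu)$. They converge a.e., so $\f\in L_2(\mu)$ and they converge weakly to $\f$. Thus $x_{\xi^k}\to x$ weakly, and (\ref{action}) passes to the limit. By Claim 3(2), the functions $s\f_{\xi^k}$ are uniformly bounded. Claim 5 and dominated convergence now show that $(Q_ix_{\xi^k})$ converges in norm for $i=1,2$. Its limit must be the weak limit $Q_ix$, as required.

\medskip
The next two claims show that a small parameter produces a small decrement. The first concerns $\xi_0$, and it uses the separation between the scales $\theta_1$ and $\theta_2$.

\claim{7}{If $\xi_0=\theta^2$ and $\|x_\xi\|\le R$, then $\Delta_0(x_\xi)<d_0$.}

Write $x=x_\xi=\theta^2b+z$, $\f=\f_\xi$, and $\psi(s):=\theta^2+s\f(s)$. The function $\psi$ is even. For $s>0$ it is nondecreasing, while $\psi(s)/s^2$ is nonincreasing. Hence $\psi\ge\psi(\theta)/4$ on $K_1$.

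Now $\Delta_0(x)$ is the supremum of $|\la x,y\ra|^2$ over unit vectors $y$ in $\J_1x=\operatorname{span}\{Q_1x,Q_2x\}$. By Claim 5, such a vector has the form $y=\kappa\psi(A)b+\nu Q_2b$ with scalars $\kappa,\nu$. Put $a:=|\kappa|\psi(\theta)$. Since $z\perp Q_2b$ and $\psi(A)b\in M_1^\perp$,
\begin{equation}\label{xy}
|\la x,y\ra|\le\theta^2+|\kappa|\int s\f\psi\,d\mu\le\theta^2+a\int s\f\,d\mu .
\end{equation}
Also, by (\ref{b}),
\begin{equation}\label{unit}
1=\|P_2y\|^2+\|Q_2y\|^2=|\kappa|^2\int s^2\psi^2\,d\mu+\int|\kappa\psi+\nu|^2(1+s)^2\,d\mu .
\end{equation}

Suppose first that $\psi(\theta_2)\le\psi(\theta)/8$. Then each value of $\psi$ on $K_1$ exceeds each value on $K_2$ by at least $\psi(\theta)/8$. So $|\kappa\psi+\nu|\ge a/16$ throughout at least one of these two sets. The second integral in (\ref{unit}) gives $1\ge(a/16)^2(3/4)^2/4$, whence $a\le43$. By Claim 5, $\int s\f\,d\mu\le\theta\|x\|$. Thus $a\int s\f\,d\mu\le43\,\theta\|x\|$.

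Suppose next that $\psi(\theta_2)>\psi(\theta)/8$. The first integral in (\ref{unit}), restricted to $K_1$, gives $1\ge a^2\theta^2/128$, whence $a\le12/\theta$. On $K_2$ we have $|\f|\ge\f(\theta_2)/2$, so $\f(\theta_2)\le4\|x\|$ by Claim 5. Therefore
\[
\int s\f\,d\mu\le\psi(\theta)<8\psi(\theta_2)\le8\theta^2(1+4\|x\|),
\]
and $a\int s\f\,d\mu\le96\,\theta(1+4\|x\|)$.

In both cases (\ref{xy}) yields $|\la x,y\ra|\le400\,\theta(1+R)$. Claim 7 now follows from Claim 2(1).

\claim{8}{Let $j\ge1$, let $\xi=(\xi_0,\dots,\xi_{j-1})$ be a parameter vector, and let $(h_k)$ be asymptotically fixed. Then $\Delta_j(x_\xi+h_k)\to0$.}

Write $x=x_\xi$ and $x_k=x+h_k$, and let $v$ be the polynomial of degree $j-1$ from Claim 4. By Claim 4(3) and Lemma \ref{pert}(2),
\begin{equation}\label{Ej}
E_j(x_k)^2=\|h_k\|^2+o(1).
\end{equation}
The same argument does not apply to $E_{j+1}$, since $\J_{j+1}$ contains a nonzero operator that annihilates $x$. We show instead that, for each $\eta>0$ and all large $k$,
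\begin{equation}\label{orth}
|\la Bx_k,h_k\ra|\le\eta\|Bx_k\|\quad\mbox{for all }B\in\J_{j+1}.
\end{equation}

For a polynomial $p$, let $|p|$ be the sum of the absolute values of its coefficients, so that $\|p(A)\|\le|p|$. Let $\gamma_k\to0$ be the supremum in Lemma \ref{pert}(1) for $n=2j+2$. If (\ref{orth}) fails for infinitely many $k$, then along a subsequence there are operators $B_k=u_k(A)+w_k(A)S\in\J_{j+1}$, written as in Claim 1, with
\begin{equation}\label{bad}
|\la B_kx_k,h_k\ra|>\eta\|B_kx_k\|.
\end{equation}
We may assume that $|u_k|+|w_k|=1$, $u_k\to u$, and $w_k\to w$. The left side of (\ref{bad}) is at most $\gamma_k$, so $B_kx_k\to0$. Hence $(u(A)+w(A)S)x=0$. The polynomial $\rho$ of Claim 4(2) is nonzero, has degree at most $1$, and vanishes at $0$. Thus, for some scalar $c\ne0$,
\[
u=cs(1+s)v^-,\qquad w=csv.
\]

Define
\[
\alpha_k:=u_k+(1+s)w_k^-,\quad \beta_k:=u_k-(1-s)w_k^-,\quad \delta_k:=u_ku_k^--(1-s^2)w_kw_k^-.
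\]
Then $\deg\alpha_k\le j+1$, $\deg\delta_k\le2j+2$, $\alpha_k(0)=\delta_k(0)=0$, and $\beta_k\to2csv^-$. Using (\ref{AS}) and expanding, we obtain
\begin{align}
P_2B_k&=P_2\alpha_k(A),\label{id1}\\
(u_k^-(A)-w_k(A)S)B_k&=\delta_k(A),\label{id2}\\
(1-s)\alpha_k\beta_k^-+(1+s)\alpha_k^-\beta_k&=2\delta_k.\label{id3}
\end{align}

On the space of polynomials $\alpha$ with $\deg\alpha\le j+1$ and $\alpha(0)=0$, consider the linear maps $L_k\alpha:=(1-s)\alpha\beta_k^-+(1+s)\alpha^-\beta_k$. They converge to the map
\[
L\alpha:=2cs\,[(1+s)v^-\alpha^--(1-s)v\alpha],
\]
which is injective. Indeed, if $L\alpha=0$, then Claim 4(1) shows that $\alpha=(1+s)v^-q$ with $\deg q\le1$. Substituting this back gives $q=q^-$, so $q$ is constant, and $\alpha(0)=0$ gives $q=0$. The space is finite-dimensional, so the maps $L_k$ are uniformly bounded below for large $k$. By (\ref{id3}), there is a constant $C_1$ with $|\alpha_k|\le C_1|\delta_k|$ for large $k$.

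By Claim 4(2), no nonzero polynomial in $A$ annihilates $x$. Hence there is $c_1>0$ with $\|p(A)x\|\ge c_1|p|$ whenever $\deg p\le2j+2$. Since $\delta_k(A)\in\J_{2j+2}$, relation (\ref{id2}) gives
\[
\|B_kx_k\|\ge\|\delta_k(A)x_k\|\ge(c_1-\gamma_k)|\delta_k|.
\]
So there is a constant $C_2$ with $|\alpha_k|\le C_2\|B_kx_k\|$ for large $k$. Finally $P_2\alpha_k(A)\in\J_{j+2}\subset\J_{2j+2}$, and (\ref{id1}) gives
\begin{align*}
|\la B_kx_k,h_k\ra|&\le|\la B_kx_k,Q_2h_k\ra|+|\la P_2\alpha_k(A)x_k,h_k\ra|\\
&\le(\|Q_2h_k\|+C_2\gamma_k)\,\|B_kx_k\|.
\end{align*}
For large $k$ this contradicts (\ref{bad}). Hence (\ref{orth}) holds.

Now let $y_k$ be the component of $x_k$ orthogonal to $\J_{j+1}x_k$. The vectors $x_k-y_k\in\J_{j+1}x_k$ are bounded, so $\la x_k-y_k,h_k\ra\to0$ by (\ref{orth}). Since $\la x,h_k\ra\to0$, we get $\la y_k,h_k\ra=\|h_k\|^2+o(1)$. Therefore
\[
E_{j+1}(x_k)^2=\|y_k\|^2\ge2\operatorname{Re}\la y_k,h_k\ra-\|h_k\|^2=\|h_k\|^2+o(1).
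\]
Together with (\ref{Ej}) and $\Delta_j\ge0$, this establishes Claim 8.

\claim{9}{For the indices $j$ with $\lambda_j>0$, there are numbers $0<l_j<r_j$ with the following properties.
\begin{enumerate}
\item[{\rm(1)}] $\|x_{(l_0,\dots,l_j)}\|<R$.
\item[{\rm(2)}] Let $\xi=(\xi_0,\dots,\xi_n)$ be a parameter vector with $n\ge j$, $\|x_\xi\|<R$, and $l_i\le\xi_i\le r_i$ for all $i<j$. Then $\xi_j<r_j$. If moreover $\xi_j=l_j$, then $\Delta_j(x_\xi)<d_j$.
\end{enumerate}}

We argue by induction on $j$. Take $l_0:=\theta^2$ and $r_0:=R$. Claim 2(1) gives $\theta^2<\theta<\lambda_0$, so (1) holds. Property (2) follows from Claims 5 and 7. Now let $j\ge1$, and suppose that $l_i$ and $r_i$ have been chosen for $i<j$. Let $\Xi$ be the set of parameter vectors that satisfy the hypotheses in the first sentence of (2).

We first show that $\Delta_j(x_\xi)<d_j$ for all $\xi\in\Xi$ with $\xi_j$ sufficiently small. Otherwise there are $\xi^k\in\Xi$ with $\xi_j^k\to0$ and $\Delta_j(x_{\xi^k})\ge d_j$. We may assume that $(\xi_0^k,\dots,\xi_{j-1}^k)$ converges to a parameter vector $\zeta$. By Claim 3(1), the functions $\f_j$ belonging to $\xi^k$ tend to $0$ pointwise. Hence $\f_{\xi^k}\to\f_\zeta$ pointwise, by (\ref{rec}). Claim 6 shows that $(x_{\xi^k}-x_\zeta)$ is asymptotically fixed. Then $\Delta_j(x_{\xi^k})\to0$ by Claim 8, a contradiction.

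Also, by (\ref{rec}), $x_{(l_0,\dots,l_{j-1},l)}\to x_{(l_0,\dots,l_{j-1})}$ as $l\to0$. So any sufficiently small $l_j>0$ has the required properties.

To find $r_j$, it suffices to show that $\xi_j$ is bounded on $\Xi$. Let $\xi\in\Xi$ and $0<|s|\le1$, and put $\omega_i:=s\f_i(s)$. For $1\le i<j$,
\[
\omega_i=\xi_i\,\frac{s^2+s_i\omega_{i+1}}{s_i+\omega_{i+1}}\ge\frac{l_is_i}{2}\min\{\omega_{i+1},1\}.
\]
Thus there is $c>0$, independent of $\xi$ and $s$, such that $\omega_1\ge c$ whenever $\omega_j\ge1$. By Claim 3(1), $\omega_j\ge\xi_js_js^2$. Claim 5 then gives
\[
R^2>\int\f_\xi^2\,d\mu\ge c^2\int_{\{s^2\ge1/(\xi_js_j)\}}s^{-2}\,d\mu .
\]
By Claim 2(2), the right side tends to $\infty$ as $\xi_j\to\infty$. So $\xi_j$ is bounded on $\Xi$, and the induction is complete.

\claim{10}{If $\lambda_n>0$, then there is $\xi\in\Omega:=\prod_{j=0}^n[l_j,r_j]$ with $E_j(x_\xi)=\lambda_j$ for $0\le j\le n$ and $E_{n+1}(x_\xi)=0$.}

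Put $t_j:=d_j$ for $j<n$, and $t_n:=\lambda_n^2\ge d_n$. Then $\sum_{j=0}^nt_j=\lambda_0^2$, while Claim 4(3) gives $\sum_{j=0}^n\Delta_j(x_\xi)=\|x_\xi\|^2$ for $\xi\in\Omega$. Define $g=(g_0,\dots,g_n):\Omega\to\R^{n+1}$ by
\[
g_j(\xi):=t_j-\Delta_j(x_\xi)-\max\{\|x_\xi\|^2-\lambda_0^2,\,0\}.
\]
This map is continuous by Claim 4(3) and Corollary \ref{dense}. Let $P_\Omega$ be the nearest point map onto $\Omega$. By Brouwer's theorem, some $\xi\in\Omega$ satisfies $\xi=P_\Omega(\xi+g(\xi))$. For this $\xi$,
\begin{equation}\label{sign}
g_j(\xi)<0\ \Rightarrow\ \xi_j=l_j,\qquad g_j(\xi)>0\ \Rightarrow\ \xi_j=r_j.
\end{equation}

If $\|x_\xi\|\ge R=2\lambda_0$, then every $g_j(\xi)$ is negative. So $\xi=(l_0,\dots,l_n)$, contrary to Claim 9(1). Hence $\|x_\xi\|<R$. By Claim 9(2) and (\ref{sign}), $g_j(\xi)\le0$ for all $j$.

If $g_j(\xi)=0$, then $\Delta_j(x_\xi)\le t_j$ by the definition of $g_j$. If $g_j(\xi)<0$, then $\xi_j=l_j$, and the same inequality follows from Claim 9(2). Summing over $j$ gives $\|x_\xi\|\le\lambda_0$. Hence $g_j(\xi)=t_j-\Delta_j(x_\xi)\ge0$, and so $\Delta_j(x_\xi)=t_j$ for all $j$. We conclude that $E_j(x_\xi)^2=\sum_{i=j}^nt_i=\lambda_j^2$, as claimed.

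\medskip
If $(\lambda_n)$ has a last positive term, Claim 10 finishes the proof. Assume then that all $\lambda_n$ are positive, and let $\xi^n$ be the vector that Claim 10 provides for the index $n$. The intervals $[l_j,r_j]$ do not depend on $n$. By Claim 3(2), the functions $\f_{\xi^n}$ and their derivatives are uniformly bounded on compact subsets of $[-1,1]\setminus\{0\}$. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence along which
\[
\xi_j^n\to\zeta_j\in[l_j,r_j]\quad\mbox{for each }j,\qquad \f_{\xi^n}\to\f\quad\mbox{on }[-1,1]\setminus\{0\},
\]
where $\f$ is continuous on $[-1,1]\setminus\{0\}$. From now on, $n$ runs through this subsequence. Since $\|x_{\xi^n}\|=\lambda_0$, Claim 6 applies.

\begin{defn}
Set $x_\lambda:=\zeta_0b-\f(A)b$ and $h_n:=x_{\xi^n}-x_\lambda$.
\end{defn}

By Claim 6, the sequence $(h_n)$ is asymptotically fixed.

\claim{11}{The point $x_\lambda$ is $m$-regular for every $m\ge0$.}

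This is trivial for $m=0$. Let $m\ge1$, and suppose that $B=u(A)+w(A)S\in\J_m$, written as in Claim 1, annihilates $x_\lambda$. By (\ref{action}) and the continuity of $\f$,
\[
u(\zeta_0-\f)-(1+s)w(\zeta_0+\f)=0\quad\mbox{on }\operatorname{supp}\mu\setminus\{0\}.
\]
Put $\zeta:=(\zeta_0,\dots,\zeta_{m+1})$, and let $v$ be the polynomial of degree $m+1$ that Claim 4 associates with $\zeta$. By Claim 3(3), $\f$ agrees with $\f_\zeta$ at the $2m+2$ points $\pm s_1,\dots,\pm s_{m+1}$. So $uv-(1+s)wv^-$ vanishes at these points. Its degree is at most $2m+1$, so it vanishes identically. Then $Bx_\zeta=0$ by Claim 4(2), and $B=0$ by Claim 4(3). Thus no nonzero element of $\J_m$ annihilates $x_\lambda$.

\claim{12}{$E_m(x_\lambda)=\lambda_m$ for every $m\ge0$.}

We have $E_m(x_\lambda+h_n)=\lambda_m$ for $n\ge m$. By Claim 11 and Lemma \ref{pert}(2),
\[
\lim_n\|h_n\|^2=\lambda_m^2-E_m(x_\lambda)^2\quad\mbox{for every }m.
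\]
The left side does not depend on $m$, and the right side is at most $\lambda_m^2$, which tends to $0$. Hence both sides are zero.

\medskip
Claim 12 and Lemma \ref{nec} together give part (2) of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{several}}\label{S:several}

As in the constructions of slow orbits in \cite{mul} and \cite{bk}, we add suitable multiples of almost fixed unit vectors, one at a time. Lemma \ref{pert} is what makes this work for unbounded coefficients. Since $E_n(x)=E_n(x-P_Mx)$, we may again assume that $M=\{0\}$.

The map $x\mapsto(Q_1x,\dots,Q_Nx)$ from $H$ to $H^N$ is not bounded below. Otherwise its adjoint would be onto, whereas the range of the adjoint is the nonclosed sum $M_1^\perp+\cdots+M_N^\perp$. So there is an asymptotically fixed sequence $(e_k)$ of unit vectors (compare \cite[Lemma 1]{bk}).

Let $z$ be the center of the given ball. Choose $a_j>0$ for $j\ge1$ with $a_1>\sup_n\lambda_n$ and $\sum_ja_j<r$, and put $\e:=\frac12(r-\sum_ja_j)$. Then choose integers $-1=n_0<n_1<\cdots$ such that $\lambda_n<a_j$ whenever $n>n_{j-1}$. Let $D$ be the set of points that are $n$-regular for every $n$. It is dense, by Corollary \ref{dense} and Baire's theorem.

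Pick $x_0\in D$ with $\|x_0-z\|<\e$. We construct $x_1,x_2,\ldots\in D$ such that
\begin{equation}\label{ind}
\|x_j-x_{j-1}\|<a_j+2^{-j}\e,\qquad E_n(x_j)>\lambda_n\quad(0\le n\le n_j).
\end{equation}
Suppose that $x_{j-1}$ has been found, and let $y_k:=x_{j-1}+a_je_k$. For $0\le n\le n_j$, Lemma \ref{pert}(2) gives
\[
\lim_kE_n(y_k)^2=E_n(x_{j-1})^2+a_j^2>\lambda_n^2.
\]
The inequality holds by the induction hypothesis if $n\le n_{j-1}$, and by the choice of $n_{j-1}$ otherwise. Fix $k$ so large that, for all $n\le n_j$, the point $y_k$ is $n$-regular and $E_n(y_k)>\lambda_n$. These finitely many functions $E_n$ are continuous at $y_k$. Hence any $x_j\in D$ close enough to $y_k$ satisfies (\ref{ind}).

By (\ref{ind}), the sequence $(x_j)$ converges to a point $x$ with $\|x-z\|<2\e+\sum_ja_j=r$. Since $E_n$ is upper semicontinuous,
\[
E_n(x)\ge\limsup_jE_n(x_j)\ge\lambda_n\quad\mbox{for every }n\ge0.
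\]
Theorem \ref{several} is proved. \qed

\medskip
\noindent\textbf{Remark} The condition $r>\sup_n\lambda_n$ cannot be weakened, because $E_n(x)\le\|x\|$ and the ball may be centered at the origin.

\end{document}
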